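\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\C{{\mathbb C}}
\newcommand\N{{\mathbb N}}
\newcommand\Q{{\mathbb Q}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\Z{{\mathbb Z}}
\newcommand\eps{\varepsilon}
\newcommand\poly{{\rm poly}}
\newcommand\spec{{\rm spec}}
\newcommand\diag{{\rm diag}}
\newcommand\LN{{\rm LN}}
\newcommand\PSPACE{{\rm PSPACE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Computing pseudospectra of tridiagonal operators with two Diophantine frequencies is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize{\sc Abstract.}
The resolvent norm of a band operator on $\ell^2(\Z)$ can be enclosed by scanning rectangular windows of its matrix. For $k$ correct digits this takes time exponential in $k$. We ask whether quasi-periodic structure allows the scan to be avoided. The frequency vector is fixed and accessible through its digits. The input consists of $k$ and the trigonometric polynomials that generate the diagonals. For every Diophantine vector of two or more frequencies, for instance $(\sqrt2,\sqrt3)$, we prove that computing the lower norm is PSPACE-complete, already for scalar tridiagonal operators. So is approximate membership in a pseudospectrum. In contrast, for one frequency satisfying a logarithmic Diophantine condition, as almost all numbers and all quadratic irrationals do, we give an algorithm whose cost is polynomial in $k$ and in the size of the input, including the bandwidth. The algorithm does not need normality. It extends to band-dominated operators with efficiently computable, stretched-exponentially decaying coefficients.
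\end{quote}

\section{Introduction, Notations, and Main Results}

{\bf Quasi-periodic band operators.}
Put $\T^p:=\R^p/\Z^p$, and write $\|\cdot\|_\T$ for the Euclidean distance to $\Z^p$. Fix $\alpha\in\R^p$ such that $1,\alpha_1,\dots,\alpha_p$ are rationally independent. For $\theta\in\T^p$ and $d,m\in\N$ consider the operator on $\ell^2(\Z)$ given by
\begin{equation}\label{eq:A}
(A_\theta x)_n=\sum_{|j|\le d}a_j(\theta+n\alpha)\,x_{n-j},\qquad
a_j(\theta)=\sum_{l\in\Z^p,\ |l|_\infty\le m}\hat a_{j,l}\,e^{2\pi i\,l\cdot\theta}.
\end{equation}
We abbreviate $A:=A_0$ and scale so that $\sum_{j,l}|\hat a_{j,l}|\le1$. Then $\|A_\theta\|\le1$ and $\|A_\theta-A_{\theta'}\|\le2\pi m|\theta-\theta'|_1$. The operator is tridiagonal if $d=1$.

{\bf Pseudospectra and the lower norm.}
With $\nu(A):=\inf_{\|x\|=1}\|Ax\|$ one has $1/\|A^{-1}\|=\min(\nu(A),\nu(A^*))$, where the left side is $0$ if $A$ is not invertible. So the pseudospectrum
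\[
\spec_\eps A:=\{\lambda\in\C:\|(A-\lambda I)^{-1}\|>1/\eps\}
\]
is a sublevel set of a minimum of two lower norms. The function $\theta\mapsto\nu(A_\theta)$ is continuous and invariant under $\theta\mapsto\theta+\alpha$. Hence it is constant.

{\bf Approximating the lower norm by windows.}
Let $r:=2d$. Denote by $\nu_N(\theta)$ the smallest singular value of the window formed by the columns $1,\dots,rN$ of $A_\theta$. Chandler-Wilde, Chonchaiya and Lindner \cite{CCL} proved that, for a block tridiagonal operator $B$, the infimum of the lower norms of all windows of $N$ block columns exceeds $\nu(B)$ by at most $4\|B\|\sin\frac{\pi}{2N+2}$; see also \cite[\S2.2]{LS}. In our setting this gives
\begin{equation}\label{eq:window}
\nu(A)\ \le\ \inf_{\theta\in\T^p}\nu_N(\theta)\ \le\ \nu(A)+2\pi/N .
\end{equation}
To get $k$ digits of $\nu(A)$ from \eqref{eq:window}, one inspects exponentially many windows of exponential length.

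Lindner and Schmidt \cite{LS} lower the cost of such a scan by reusing the factorization of one window for the next. They also point out that the method is only feasible for matrices with enough structure. Few aperiodic matrices have more structure than \eqref{eq:A}. Can so much work be reused here that the exponential cost disappears?

{\bf The computational problem.}
Let $\LN(\alpha)$ be the following task. Given the full list of coefficients $\hat a_{j,l}\in\Q+i\Q$, and $k\in\N$ in unary, compute $\nu(A)$ with error at most $2^{-k}$. We count bit operations. The vector $\alpha$ is fixed, and all algorithms, reductions included, may read $n$ digits of $\alpha$ at cost $n$. This convention is immaterial if $\alpha$ is polynomial-time computable, for example algebraic. Constants may depend on $\alpha$.

{\bf Main results.}
The vector $\alpha$ is called {\sl Diophantine} if, for some $c\in(0,1]$ and $\tau\ge1$,
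\begin{equation}\label{eq:DC}
\|l\cdot\alpha\|_\T\ \ge\ c\,|l|^{-\tau},\qquad l\in\Z^p\setminus\{0\}.
\end{equation}
This holds for almost every $\alpha$, and for every algebraic $\alpha$ with the independence assumed above. Recall that deciding the truth of a quantified Boolean formula is PSPACE-complete \cite{SM}.

\begin{theorem}\label{thm:two}
Let $p\ge2$ and let $\alpha$ be Diophantine. From a quantified Boolean formula $\Phi$ and $k\in\N$ one can compute, in time polynomial in $|\Phi|$ and $k$, an invertible tridiagonal operator $A$ of the form \eqref{eq:A} and a rational $\eps>0$ such that
\[
\nu(A)\ge\eps\quad\text{if $\Phi$ is true},\qquad\quad
\nu(A)<2^{-k}\eps\quad\text{if $\Phi$ is false}.
\]
Moreover, $\LN(\alpha)$ can be solved in polynomial space. Thus $\LN(\alpha)$ is PSPACE-complete, and it remains so when restricted to tridiagonal operators.
\end{theorem}

\begin{theorem}\label{thm:one}
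Let $p=1$ and suppose that, for some $c>0$ and $\kappa\ge0$,
\begin{equation}\label{eq:logDC}
\|n\alpha\|_\T\ \ge\ \frac{c}{n\log^\kappa(2n)},\qquad n\in\N.
\end{equation}
Then $\LN(\alpha)$ can be solved in polynomial time. The bandwidth $d$ and the degree $m$ are part of the input.
\end{theorem}

Condition \eqref{eq:logDC} holds for almost every $\alpha$ and for all quadratic irrationals. So the scan can be avoided for $\alpha=\sqrt2$. For $\alpha=(\sqrt2,\sqrt3)$ no polynomial-time replacement exists unless ${\rm P}=\PSPACE$.

The hardness in Theorem \ref{thm:two} concerns exponentially small accuracies, and trigonometric polynomials whose degree grows polynomially with $|\Phi|$. We make no hardness claim for a single fixed operator, or for Schr\"odinger operators with a trigonometric polynomial as potential. The algorithm behind Theorem \ref{thm:one} is not optimized and has not been implemented.

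{\bf Existing results.}
Local patches give two-sided error control for pseudospectra on $\Z$ \cite{CCL}, on Abelian groups \cite{CLS}, and for operators of finite local complexity \cite{HMT}. The computability of further spectral quantities of aperiodic operators is classified in \cite{CEF}. Finite matrix models for one frequency are studied in \cite{Brown}. These works settle what can be computed, and the matrices that they use to guarantee $k$ digits have size exponential in $k$. In exact arithmetic, $N$ steps of a one-frequency recurrence can be taken in about $\sqrt N$ operations \cite{BY}.

On the side of lower bounds, approximating the least eigenvalue of an exponentially large sparse matrix to exponential precision is PSPACE-complete when the entries are produced by an arbitrary circuit \cite{FL}. We know of no earlier hardness result for operators of the form \eqref{eq:A} with a fixed frequency vector.

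{\bf What is new here?}
The matrix \eqref{eq:A} has no circuit that computes its entries, and we are not allowed to choose $\alpha$. The main point is that every Diophantine orbit in $\T^2$ nevertheless contains a binary counter. Inside a suitable thin parallelogram, a long piece of the orbit is an exact planar lattice, visited row by row (Lemma \ref{lem:grid}). Each bit of the row number can be read by one slanted strip. We let these strips switch the transfer matrices of a tridiagonal operator. The algebra that turns such switches into a computation is not new. It adapts to ${\rm SL}_2(\Q)$ the ideas of Barrington \cite{Bar}, Ben-Or and Cleve \cite{BOC}, and Cai and Furst \cite{CF}.

For one frequency we recycle Schur complements along the continued fraction expansion of the frequency. Renormalization of this kind is well established \cite{AK}, and has been carried out rigorously by computer for a particular model \cite{Koch}. What we add is a bound on the oscillation of determinants (Proposition \ref{prop:osc}), which keeps the data of polynomial size on all scales. Its proof counts zeros, as in \cite{GS}, but uses a small imaginary shift in place of a positive Lyapunov exponent.

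{\bf Contents of the paper.}
Section \ref{sec:red} proves the hardness part of Theorem \ref{thm:two} in three steps of reduction. Section \ref{sec:alg} contains the polynomial-space algorithm and the proof of Theorem \ref{thm:one}. Section \ref{sec:app} draws consequences for pseudospectra, for self-adjoint operators and for band-dominated operators.

\section{From quantified formulas to tridiagonal operators}\label{sec:red}

Our coefficients will depend on $\theta_1,\theta_2$ only. Since $(\alpha_1,\alpha_2)$ inherits \eqref{eq:DC}, we may assume $p=2$. We write $C$ for constants that depend only on $\alpha$. We write $\poly$ for explicit bounds that are polynomial in $|\Phi|$ and $k$.

We need two elementary tools. The first is a rational approximation of a step, following Newman \cite{New}. For $J\in\N$ put
\begin{equation}\label{eq:sigma}
\Pi(t):=\prod_{j=-J}^{J}(t+2^j)^J,\qquad
\sigma(t):=\frac{\Pi(t)^2}{\Pi(t)^2+\Pi(-t)^2}.
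\end{equation}
On $\R$ the denominator is at least $\Pi(0)^2=1$, and $0\le\sigma\le1$. If $2^{-J}\le t\le2^J$, then all quotients $|t-2^j|/(t+2^j)$ are at most $1$, and one of them is at most $1/3$. Therefore
\begin{equation}\label{eq:step}
\sigma(-t)=1-\sigma(t)\le9^{-J},\qquad 2^{-J}\le t\le2^J.
\end{equation}

The second tool concerns matrix products. Suppose that all products of consecutive factors in $X_1\cdots X_N$, including the empty one, have norm at most $R$. Let $e:=\sum_j\|X_j'-X_j\|\le1/(2R)$. Expanding in the differences gives
\begin{equation}\label{eq:pert}
\|X_1'\cdots X_N'-X_1\cdots X_N\|\ \le\ R\sum_{n\ge1}(Re)^n\ \le\ 2R^2e.
\end{equation}
The same bound holds for every product of consecutive factors.

\subsection{Step $(i)$: From formulas to words}

Consider the elementary matrices
\[
U(t):=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad
L(t):=\begin{pmatrix}1&0\\t&1\end{pmatrix}.
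\]
A {\sl program} on $h$ bits is a list of instructions $(s_i,b_i,g_i)$, $i=1,\dots,\ell$. Here $0\le s_i<h$, $b_i\in\{0,1\}$, and $g_i$ is an elementary matrix. Instruction $i$ {\sl fires} on $x\in\{0,\dots,2^h-1\}$ if the binary digit of $x$ with weight $2^{s_i}$ equals $b_i$.

The {\sl output} on $x$ is the product, from left to right, of the $g_i$ that fire. The {\sl run} of the program is the word that lists the matrices that fire on $x=0$, then those that fire on $x=1$, and so on.

\begin{lemma}\label{lem:prog}
From $\Phi$ one can compute in polynomial time a program, whose matrices come from a fixed finite set of rational elementary matrices, with the following properties. The product of its run is $U(1)$ if $\Phi$ is true and $I$ if $\Phi$ is false. Every product of consecutive letters of the run has norm at most $R=2^{\poly}$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of finite products of ${\rm SL}_2(\Q)$-conjugates of $U(1)$. It contains $L(-1)$. Since $(U(1)L(-1))^6=I$, it also contains $U(1)^{-1}$. So $\mathcal S$ is a normal subgroup. It contains $U(t^2)$ for every $t\in\Q$, hence all rational elementary matrices, and so $\mathcal S={\rm SL}_2(\Q)$. Consequently, for every $g\in{\rm SL}_2(\Q)$ there is a word $w_g(X)$, a product of conjugates of the variable $X$, with
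\[
w_g(I)=I,\qquad w_g(U(1))=g.
\]
Let $\Delta:=\diag(2,1/2)$ and
\[
w(X_0,X_1):=U(1)\,w_\Delta(X_0)\,w_{U(-1/3)}(X_1)\,w_{\Delta^{-1}}(X_0)\,w_{U(1/3)}(X_1).
\]
Since $\Delta U(t)\Delta^{-1}=U(4t)$, we have
\begin{equation}\label{eq:nand}
w(U(a),U(b))=U(1-ab),\qquad a,b\in\{0,1\}.
\end{equation}
So $w$ is a NAND gate. Write it as $S_0X_{\iota(1)}S_1\cdots X_{\iota(B)}S_B$, with constants $S_j\in{\rm SL}_2(\Q)$ and $\iota(j)\in\{0,1\}$.

Let $f$ be a Boolean formula in the bits of $x$, of depth $O(\log|\Phi|)$. Express it by NAND gates and substitute $w$ for each gate. A constant matrix is a product of elementary ones, and each of these can be applied unconditionally by a pair of instructions with $b_i=0$ and $b_i=1$. We obtain a program of polynomial length with output $U(f(x))$. For a fixed $g$, substituting this program into $w_g$ gives a program with output $g^{f(x)}$.

We may assume that $\Phi=\exists z_1\forall z_2\cdots\exists z_{n-1}\forall z_n\,\Phi_0(z)$ with $\Phi_0$ in 3-conjunctive normal form \cite{SM}. Then the truth value of $\Phi$ is the value of the complete binary NAND tree of depth $n$ with leaves $\Phi_0(z)$. Substitute $w$ at every inner node and $U(\Phi_0(z))$ at every leaf. By \eqref{eq:nand}, the resulting word has product $U(1)$ if $\Phi$ is true and $I$ otherwise. This word is
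\begin{equation}\label{eq:tree}
\prod_{j\in\{1,\dots,B\}^n}P_1(j)\cdots P_n(j)\ U\big(\Phi_0(\iota(j_1),\dots,\iota(j_n))\big)\ P_n'(j)\cdots P_1'(j),
\end{equation}
taken in lexicographic order. Here $P_s(j)=S_{j_s-1}$ if $j_{s+1}=\dots=j_n=1$, and $P'_s(j)=S_B$ if $j_s=\dots=j_n=B$. In all other cases these factors are $I$.

Encode $j$ as an integer $x$ in an order-preserving way, with $\lceil\log_2B\rceil$ bits for each $j_s$. The factor of \eqref{eq:tree} that belongs to $j$ is a product of $O(n)$ terms $g^{f(x)}$, with $g$ from a fixed finite set and $f$ of logarithmic depth. Include in each $f$ the test that $x$ is a valid code, so that invalid codes give $I$. Concatenating the programs for these terms yields the required program. Let $\ell$ be its length.

In a prefix of \eqref{eq:tree}, replace each completed subtree by its value, which is $I$ or $U(1)$. At most $2B+1$ factors remain on each level, so the prefix has norm at most $C^n$. A prefix of the run therefore has norm at most $C^{n+\ell}$. In ${\rm SL}_2$ a matrix and its inverse have the same norm, so we can take $R=C^{2(n+\ell)}$.
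\end{proof}

\subsection{Step $(ii)$: From words to orbits}

The next lemma is the place where the second frequency is used.

\begin{lemma}\label{lem:grid}
Given an integer $Y\ge2$ and a rational $\zeta\in(0,1/100]$, one can compute in time polynomial in their bit lengths integers $t_1,t_2$ and $\mathbf b_1,\mathbf b_2\in\Z^2$ such that the vectors $w_j:=t_j\alpha-\mathbf b_j$ have the following properties.
\begin{enumerate}
\item[(a)] $t_1\ge2$, $\ Yt_1\le t_2\le(Y+1)t_1$, and $Y(|w_1|+|w_2|)\le\zeta$.
\item[(b)] Both $t_2$ and $1/|\det(w_1,w_2)|$ are at most $(Y/\zeta)^{C}$.
\item[(c)] Suppose that $n\in\{0,\dots,Yt_2\}$ and $n\alpha\equiv xw_2+yw_1\pmod{\Z^2}$, where $x,y$ are real and $|x|,|y|\le Y$. Then $x,y\in\Z$ and $n=xt_2+yt_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z:=\lceil C_0Y^2/\zeta\rceil$ with a large constant $C_0$. Lattice reduction \cite{LLL} gives, in polynomial time, $q\in\N$ with $q\le Z^C$ and $\mathbf b\in\Z^2$ such that $v:=q\alpha-\mathbf b$ satisfies $|v|<cZ^{-2\tau}$. Dividing by a common factor, we make $(q,\mathbf b)$ primitive in $\Z^3$. Clearly $|v|\le Z^{-2}$. From \eqref{eq:DC} with $l=(q,0)$ we get $q>Z^2$.

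The lattice $\Gamma:=\Z^2+\Z\,\mathbf b/q$ has covolume $1/q$. Apply lattice reduction to $\Gamma$, with respect to the ellipse with semi-axis $1/Z$ in the direction of $v$ and semi-axis $Z/q$ across it. We obtain a primitive $u\in\Gamma$ whose components in these two directions are at most $C/Z$ and $CZ/q$ in modulus. For both reductions, polynomially many digits of $\alpha$ suffice. Hence
\[
|u|\le C/Z,\qquad |\det(v,u)|\le C|v|Z/q\le C/(Zq).
\]
Write $u=n_0\mathbf b/q-\mathbf b'$ with $0\le n_0<q$ and $\mathbf b'\in\Z^2$. Put
\[
(t_1,\mathbf b_1):=(q,\mathbf b),\qquad (t_2,\mathbf b_2):=(n_0,\mathbf b')+Y(q,\mathbf b).
\]
Then $w_1=v$ and $w_2=u+(Y+n_0/q)v$. This gives (a) if $C_0$ is large, and it gives $\det(w_1,w_2)=\det(v,u)$. Moreover,
\[
\det(w_1,w_2)=\det(q\alpha-\mathbf b,\,n_0\alpha-\mathbf b')=\det(\alpha,qu)+\det(\mathbf b,\mathbf b'),
\]
and $qu$ is a nonzero integer vector of length at most $q$. So \eqref{eq:DC} yields $|\det(w_1,w_2)|\ge cq^{-\tau}$, which proves (b).

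For (c), consider the lattice $\Lambda:=\{(n,n\alpha-\mathbf a):n\in\Z,\ \mathbf a\in\Z^2\}\subset\R^3$, which has covolume $1$. The map $(n,\mathbf a)\mapsto n\mathbf b/q-\mathbf a$ sends $\Z^3$ onto $\Gamma$ and has kernel $\Z(q,\mathbf b)$. Since $u$ is primitive in $\Gamma$, the vectors $(t_1,w_1)$ and $(t_2,w_2)$ are part of a basis of $\Lambda$.

By assumption, $(n,xw_2+yw_1)\in\Lambda$. The determinant of these three vectors is therefore an integer. Its modulus is
\[
|n-xt_2-yt_1|\cdot|\det(w_1,w_2)|\ \le\ 6Y^2q\cdot\frac{C}{Zq}\ <\ 1 .
\]
So it vanishes, and $n=xt_2+yt_1$. The third vector is thus $x(t_2,w_2)+y(t_1,w_1)$, and the basis property forces $x,y\in\Z$.
\end{proof}

Take the program of Lemma \ref{lem:prog}, with its parameters $h,\ell,R$. Put $k':=k+5$, and apply Lemma \ref{lem:grid} with
\begin{equation}\label{eq:zeta}
Y:=(\ell+3)2^h,\qquad \zeta:=\frac{2^{-k'}}{C_1\,2^h\ell R^2},
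\end{equation}
where $C_1$ is a large constant. Set $T:=2^ht_2$, so that $T\le2^{\poly}$.

If instruction $i$ fires on $x$, we call
\begin{equation}\label{eq:marker}
n(x,i):=xt_2+yt_1,\qquad\text{where }\ y:=i2^h+\lfloor x/2^{s_i+1}\rfloor,
\end{equation}
a {\sl marker} of instruction $i$. Here $i2^h\le y<(i+1)2^h\le Y-2$. By (a), the markers increase with the lexicographic order of $(x,i)$. They lie in $[2,T-2]$, and any two of them differ by at least $2$. So the markers, read from left to right, spell out the run of the program. Also by (a),
\begin{equation}\label{eq:near}
\|n\alpha\|_\T\le\zeta\qquad\text{if $n$ is a marker or $n=T$.}
\end{equation}

There may be exponentially many markers, but a function of polynomial size detects them. We use
\[
\varrho(\theta):=\sin^2\pi\theta_1+\sin^2\pi\theta_2\ \ge\ 4\|\theta\|_\T^2 .
\]

\begin{lemma}\label{lem:detect}
Let $2^{-\poly}\le\xi<1$. For each instruction $i$ there is a function $\chi_i:\T^2\to[0,1]$ such that, for $0\le n\le T$,
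\[
\chi_i(n\alpha)\ge1-\xi\ \text{ if $n$ is a marker of $i$},\qquad
\chi_i(n\alpha)\le\xi\ \text{ otherwise}.
\]
It is a quotient of real trigonometric polynomials, with denominator at least $1$. Their degrees are $\poly$, and their coefficients are bounded by $2^{\poly}$ and computable to any precision in polynomial time.
\end{lemma}

\begin{proof}
On the square $\Sigma:=[-\frac1{12},\frac1{12}]^2$, introduce real coordinates $x,y$ by $\theta=xw_2+yw_1$. By (b), these are linear functions of $\theta$ with coefficients at most $2^{\poly}$. Put
\[
z:=x-2^{s_i+1}(y-i2^h)-b_i2^{s_i},
\]
and consider the four affine functions
\[
f_1:=x+\tfrac12,\qquad f_2:=2^h-\tfrac12-x,\qquad f_3:=z+\tfrac12,\qquad f_4:=2^{s_i}-\tfrac12-z .
\]
At a point with integer coordinates their values are half-integers. They are all positive there exactly if $0\le x<2^h$, instruction $i$ fires on $x$, and $y$ is as in \eqref{eq:marker}. In particular, all four are at least $\frac12$ at the point $n\alpha$ if $n$ is a marker of $i$.

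Conversely, let $0\le n\le T$, and suppose that $n\alpha$ is represented by a point of $\Sigma$ at which all $f_j>-\frac14$. Then $|x|\le2^h$ and $|z|\le2^{s_i}$, which gives $|y|\le(\ell+2)2^h\le Y$. By (c), the coordinates are integers and $n=xt_2+yt_1$. So $n$ is a marker of $i$. Thus, at every other $n\in\{0,\dots,T\}$ with $n\alpha\in\Sigma$, some $f_j$ is at most $-\frac14$.

On $\Sigma$ we have $\theta_j=\frac1{2\pi}\arcsin(\sin2\pi\theta_j)$ and $|\sin2\pi\theta_j|\le\frac12$. Truncating the arcsine series after polynomially many terms gives real trigonometric polynomials $\tilde f_j$ with $|\tilde f_j-f_j|\le\frac18$ on $\Sigma$. Define
\[
\chi_i:=\sigma\big(\tfrac1{20}-\varrho\big)\,\prod_{j=1}^4\sigma(\tilde f_j).
\]
Choose $J=\poly$ in \eqref{eq:sigma} with $J\ge7$, $\,2^J\ge\max_j\sup|\tilde f_j|$ and $5\cdot9^{-J}\le\xi$. The argument of the first factor is less than $-\frac1{100}$ outside $\Sigma$. By \eqref{eq:near}, it is greater than $\frac1{100}$ at the markers. The claim now follows from \eqref{eq:step}.
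\end{proof}

\subsection{Step $(iii)$: From orbits to operators}

{\bf Transfer matrices.}
Let $E:=2\cos2\pi\alpha_1$. The recurrence $\psi_{n+1}=(E-V_n)\psi_n-\psi_{n-1}$ multiplies the row vector $(\psi_n,\psi_{n-1})$ from the right by
\begin{equation}\label{eq:transfer}
\begin{pmatrix}E-V_n&1\\-1&0\end{pmatrix}=F\,L(-V_n)=U(V_n)\,F,\qquad
F:=\begin{pmatrix}E&1\\-1&0\end{pmatrix}.
\end{equation}
The matrix $F$ has the distinct eigenvalues $e^{\pm2\pi i\alpha_1}$. Hence $\|F^n\|\le C$ and $\|F^n-I\|\le C\|n\alpha\|_\T$. With this choice of $E$, free propagation from one marker to the next is almost trivial.

Let $n_1<\dots<n_N$ be the markers, where $N\le2^h\ell$, and let $g^{(1)},\dots,g^{(N)}$ be the run. Define an ideal potential $V^0$ as follows. If $g^{(j)}=L(t)$, put $V^0_{n_j}:=-t$. If $g^{(j)}=U(t)$, put $V^0_{n_j+1}:=t$. At all other sites put $V^0_n:=0$. By \eqref{eq:transfer}, the product of the transfer matrices of $V^0$ over $n=1,\dots,T$ is
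\begin{equation}\label{eq:ideal}
F^{n_1}g^{(1)}F^{n_2-n_1}g^{(2)}\cdots g^{(N)}F^{T-n_N}.
\end{equation}
By \eqref{eq:near}, each power of $F$ in \eqref{eq:ideal} is within $C\zeta$ of $I$. Now use \eqref{eq:pert} and \eqref{eq:zeta}, with $C_1$ large. The product \eqref{eq:ideal} differs by at most $2^{-k'-1}$ from the product of the run. Also, every product of consecutive transfer matrices of $V^0$ has norm at most $CR$.

{\bf A Jacobi operator.}
Put $\delta:=2^{-k'}/(C_2TR^2)$ with a large constant $C_2$, and let
\[
V(\theta):=-\sum_{i:\ g_i=L(t)}t\,\chi_i(\theta)\ +\sum_{i:\ g_i=U(t)}t\,\chi_i(\theta-\alpha).
\]
In each term, $t$ is the parameter of $g_i$. Choosing $\xi=\delta/(C\ell)$ in Lemma \ref{lem:detect}, we get $|V(n\alpha)-V_n^0|\le\delta$ for $1\le n\le T$.

To isolate the sites $1,\dots,T-1$, we use the off-diagonal coefficient
\[
\eta(\theta):=\frac{\varrho(\theta)\,\varrho(\theta-(T-1)\alpha)}{\varrho(\theta)\,\varrho(\theta-(T-1)\alpha)+\eps_1},\qquad \eta_n:=\eta(n\alpha).
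\]
Then $\eta_0=\eta_{T-1}=0$. By \eqref{eq:DC}, we can choose $\eps_1=2^{-\poly}$ such that $1-\delta\le\eta_n\le1$ for $1\le n\le T-2$. Define
\[
(Hx)_n:=\eta_{n-1}x_{n-1}+V(n\alpha)x_n+\eta_nx_{n+1},\qquad G:=(H-E-i\delta)^{-1}.
\]
As $H$ is self-adjoint, $\|G\|\le1/\delta$. This bound holds whatever the orbit does outside $[0,T]$.

The block $H_{[1,T-1]}$ is a direct summand of $H$. Let $\psi_0:=0$, $\psi_1:=1$ and $\psi_{n+1}:=\det(E+i\delta-H_{[1,n]})$. By Cramer's rule,
\[
\gamma:=|G_{T-1,1}|=\frac{\eta_1\cdots\eta_{T-2}}{|\psi_T|},
\]
and the numerator lies in $[\frac12,1]$. The determinants satisfy
\[
\psi_{n+1}=(E+i\delta-V(n\alpha))\,\psi_n-\eta_{n-1}^2\,\psi_{n-1}.
\]
The value $\psi_T$ depends neither on $\eta_0$ nor on $\eta_{T-1}$, so we may replace both by $1$ in this recurrence. Then every transfer matrix is within $C\delta$ of the ideal one. The initial vector is $(\psi_1,\psi_0)=(1,0)$. By \eqref{eq:pert}, with $C_2$ large, $\psi_T$ is within $2^{-k'}$ of the upper right entry of the product of the run. That entry is $1$ if $\Phi$ is true and $0$ if $\Phi$ is false. We conclude that
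\begin{equation}\label{eq:gamma}
\gamma\le2\quad\text{if $\Phi$ is true},\qquad\quad
\gamma\ge2^{k'-1}\quad\text{if $\Phi$ is false}.
\end{equation}

{\bf Making one entry dominate the inverse.}
It remains to remove the denominators and to turn $\gamma$ into a norm. Let $Q$ be the product of the denominators of $\eta(\theta)$, of $\eta(\theta-\alpha)$, and of all terms of $V(\theta)$. This is a positive trigonometric polynomial of degree $\poly$. There is $K=2^{\poly}$ that bounds $1/\delta$, $Q$, $1/Q$, and the Lipschitz constants of $Q$, $V$ and $\eta$. For $\eps_2>0$ put
\[
M_1:=\diag\Big(Q(n\alpha)\big(\varrho((n-1)\alpha)+\eps_2\big)\Big)_{n\in\Z},\qquad
M_2:=\diag\Big(\varrho((n-T+1)\alpha)+\eps_2\Big)_{n\in\Z},
\]
and
\[
A:=M_1\,(H-E-i\delta)\,M_2 .
\]
Up to scaling, $A$ is a tridiagonal operator of the form \eqref{eq:A} with degree $\poly$. It is invertible, with $A^{-1}=M_2^{-1}GM_1^{-1}$.

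\begin{lemma}\label{lem:entry}
One can choose $\eps_2=2^{-\poly}$ such that, with $\eps_*:=Q(\alpha)\eps_2^2$,
\[
\gamma\ \le\ \eps_*\|A^{-1}\|\ \le\ 2\gamma+1 .
\]
\end{lemma}

\begin{proof}
The entry of $A^{-1}$ at position $(T-1,1)$ has modulus $\gamma/\eps_*$. This gives the first inequality.

Let $\mathcal R:=\{j\in\Z:\varrho(j\alpha)\le\eps_2^{1/2}\}$. For $j\in\mathcal R$ we have $\|j\alpha\|_\T\le\eps_2^{1/4}/2$. If $\eps_2^{1/4}<cT^{-\tau}$, then by \eqref{eq:DC} distinct elements of $\mathcal R$ differ by more than $T$. If also $\eps_2^{1/4}\le1/(2K^2)$, then $Q((j+1)\alpha)\ge Q(\alpha)/2$ for all $j\in\mathcal R$.

Let $P_1$ and $P_2$ be the coordinate projections onto $\mathcal R+1$ and $\mathcal R+T-1$. Then
\begin{align*}
\|P_1M_1^{-1}\|&\le\frac2{Q(\alpha)\eps_2},&
\|(I-P_1)M_1^{-1}\|&\le K\eps_2^{-1/2},&
\|M_1^{-1}\|&\le K/\eps_2,\\
\|M_2^{-1}\|&\le1/\eps_2,&
\|M_2^{-1}(I-P_2)\|&\le\eps_2^{-1/2}.
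\end{align*}
Together with $\|G\|\le K$, this gives
\begin{equation}\label{eq:split}
\eps_*\|A^{-1}\|\ \le\ 2\|P_2GP_1\|+2K^3\eps_2^{1/2}.
\end{equation}

We now modify $H$. For each $j\in\mathcal R$, replace $\eta_{j+n}$ by $\eta_n$ for $0\le n\le T-1$, and replace $V((j+n)\alpha)$ by $V(n\alpha)$ for $1\le n\le T-1$. The affected intervals are disjoint. The resulting operator $H'$ is self-adjoint, and $\|H-H'\|\le3K\eps_2^{1/4}$. So $G':=(H'-E-i\delta)^{-1}$ satisfies $\|G-G'\|\le3K^3\eps_2^{1/4}$.

Each interval $[j+1,j+T-1]$ with $j\in\mathcal R$ carries a direct summand of $H'$, and this summand is a copy of $H_{[1,T-1]}$. The interval contains exactly one point of $\mathcal R+1$ and exactly one point of $\mathcal R+T-1$, namely its endpoints. Therefore $\|P_2G'P_1\|=\gamma$. Inserting this in \eqref{eq:split}, and requiring $8K^3\eps_2^{1/4}\le1$, proves the second inequality.
\end{proof}

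\begin{proof}[Proof of the hardness part of Theorem \ref{thm:two}]
Since $A$ is invertible, $\nu(A)=1/\|A^{-1}\|$. By \eqref{eq:gamma} and Lemma \ref{lem:entry}, we have $\nu(A)\ge\eps_*/5$ if $\Phi$ is true, and $\nu(A)\le2^{-k}\eps_*/16$ if $\Phi$ is false. In both cases $\nu(A)\ge\eps_2^2/K^2$.

The operator $A$ has polynomially many coefficients. They arise from the integer data, from $\pi$, and from $\alpha$ and the numbers $e^{2\pi in\alpha_j}$ with $|n|\le T$, by polynomially many operations on trigonometric polynomials. All quantities involved, and the reciprocals of all divisors, are bounded by $2^{\poly}$. So the coefficients can be computed to any precision in polynomial time.

Round them to $\Q+i\Q$, with a total error below both $\eps_2^2/(2K^2)$ and $2^{-k}\eps_*/100$. This preserves invertibility, and it changes $\nu(A)$ by at most the total error. Any rational $\eps\in[\eps_*/10,\eps_*/6]$ now has the stated properties. Finally, multiply $A$ and $\eps$ by the same rational factor to achieve the normalization of Section 1.

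For $k=1$, an approximation of $\nu(A)$ with error below $\eps/4$ decides $\Phi$. It needs only $\poly$ digits, so $\LN(\alpha)$ is PSPACE-hard.
\end{proof}

\section{The Algorithms}\label{sec:alg}

\subsection{Any number of frequencies: polynomial space}

By \eqref{eq:window}, it suffices to take $N=2^{k+5}$ and to minimize $\nu_N(\theta)$ over a grid in $\T^p$ of mesh $2^{-k}/(100pm)$. The grid points can be enumerated in polynomial space. For each of them, round the entries of the window so that the error in norm is at most $2^{-k}/10$. The rounded matrix $W$ has exponential size, but each entry has polynomially many bits and is computable in polynomial time.

We find $\nu(W)$ by bisection. The inequality $\nu(W)>t\ge0$ holds exactly if all leading principal minors of $W^*W-t^2I$ are positive. Determinants of integer matrices are computable by uniform circuits of polylogarithmic depth \cite{Ber}, and hence in space polylogarithmic in the size of the matrix \cite{Bor}. Complex entries are handled by passing to the real form of twice the size. Recomputing entries whenever they are needed, we use polynomial space in total. This completes the proof of Theorem \ref{thm:two}.

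\subsection{One frequency: polynomial time}

{\bf Preliminaries.}
Let $\omega\in(0,1)$ be irrational, with partial quotients $a_s$ and convergents $p_s/q_s$. Here $q_{-1}=0$, $q_0=1$ and $q_{s+1}=a_{s+1}q_s+q_{s-1}$. The numbers $\beta_s:=q_s\omega-p_s$ alternate in sign and decrease in modulus. They satisfy
\begin{equation}\label{eq:cf}
|\beta_s|<1/q_{s+1},\qquad |\beta_{s+2}|\le|\beta_s|/2,\qquad q_{s+2}\ge2q_s .
\end{equation}

Let $B(\theta)$ be a bi-infinite block tridiagonal matrix with blocks $B_{ij}(\theta)=b_{i-j}(\theta+i\omega)$. The $b_j$ are $r\times r$ trigonometric polynomials of degree at most $m$. Assume that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:accr}
\|B(\theta)\|\le1,\qquad {\rm Re}\,B(\theta)\ge\delta I,\qquad\theta\in\R .
\end{equation}
The second inequality is inherited by principal submatrices and by their Schur complements. All these matrices therefore have inverses of norm at most $1/\delta$.

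For $n\ge1$ let $D_n(\theta):=\det B_{[1,n-1]}(\theta)$, with $D_1:=1$. In $B_{[0,n]}(\theta)$, replace the block at $(n,n)$ by zero and then eliminate the indices $1,\dots,n-1$. Call the resulting $2r\times2r$ Schur complement $E_n(\theta)$. Then $\|E_n\|\le3/\delta$. The function $D_n$ and the entries of $D_nE_n$ are determinants of order at most $rn$. So they are trigonometric polynomials of degree at most $\mu n$, where $\mu:=rm$.

These data can be glued. Let $n=n_1+\dots+n_a$ and $\theta_j:=\theta+(n_1+\dots+n_{j-1})\omega$. Place $E_{n_j}(\theta_j)$ in the block rows and columns $j-1$ and $j$ of a matrix with block indices $0,\dots,a$, and add where these overlap. Call this matrix $W$, and let $W^\circ$ be its part with indices $1,\dots,a-1$. Eliminating in two stages shows that ${\rm Re}\,W^\circ\ge\delta I$ and that
\begin{equation}\label{eq:glue}
E_n(\theta)=W/W^\circ,\qquad D_n(\theta)=\det W^\circ\prod_{j=1}^aD_{n_j}(\theta_j),
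\end{equation}
where $W/W^\circ$ denotes the Schur complement.

Put $u_n:=\log|D_n|$ and $K:=r\log(2/\delta)$. If $a=2$, then $W^\circ$ is an $r\times r$ Schur complement of $B_{[1,n-1]}$, so its singular values lie in $[\delta,2/\delta]$. Hence
\begin{equation}\label{eq:add}
|u_{n+n'}(\theta)-u_n(\theta)-u_{n'}(\theta+n\omega)|\le K .
\end{equation}

The following bound is of Denjoy--Koksma type. It does not depend on $s$, and it depends on $\delta$ only logarithmically.

\begin{proposition}\label{prop:osc}
There is an absolute constant $C$ such that, for all $s\ge0$ and $\theta,\theta'\in\R$,
\[
|u_{q_s}(\theta)-u_{q_s}(\theta')|\ \le\ \Omega:=C\,(\mu+K)\log(8m/\delta).
\]
\end{proposition}

\begin{proof}
{\sl An averaged identity.} The limit
\[
f(\theta):=\lim_{N\to\infty}\big(u_{N+1}(\theta)-u_N(\theta+\omega)\big)
=-\lim_{N\to\infty}\log\big|\det\big(B_{[1,N]}(\theta)^{-1}\big)_{11}\big|
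\]
exists, because by \eqref{eq:accr} the inverses of the finite sections converge strongly. By \eqref{eq:add}, $|f|\le K$. Let $\bar f$ be the mean of $f$, and put
\[
g_n(\theta):=\sum_{j=0}^{n-1}f(\theta+j\omega)-n\bar f,\qquad v_n:=u_n-n\bar f.
\]
The sum in $g_n$ telescopes to $\lim_N\big(u_{N+n}(\theta)-u_N(\theta+n\omega)\big)$. So \eqref{eq:add} gives $|g_n-v_n|\le K$.

Fix $s\ge1$, and abbreviate $q=q_s$, $q'=q_{s-1}$, $\beta=\beta_s$ and $\beta'=\beta_{s-1}$. Splitting $g_{q+q'}$ in two ways gives
\[
g_q(\theta+\beta')-g_q(\theta)=g_{q'}(\theta+\beta)-g_{q'}(\theta).
\]
Hence $\int_\theta^{\theta+\beta'}g_q-\int_\theta^{\theta+\beta}g_{q'}$ is independent of $\theta$. Its mean is zero, so it vanishes. Write $\mathcal A_\beta g(\theta):=\int_0^1g(\theta+t\beta)\,dt$ and $\gamma_s:=|\beta/\beta'|\le1$. Since $\beta$ and $\beta'$ have opposite signs, we obtain
\begin{equation}\label{eq:avg}
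\|\mathcal A_{\beta'}v_q+\gamma_s\,\mathcal A_\beta v_{q'}\|_\infty\le2K .
\end{equation}

{\sl Counting zeros.} By Bernstein's inequality, $\|B(\theta+iy)-B(\theta)\|\le e^{2\pi m|y|}-1$. This is less than $\delta$ for $|y|\le\delta/(4\pi m)$, so $D_n$ has no zeros in that strip. Factorizing $D_n$, and reflecting zeros in the unit circle where necessary, we find
\[
u_n={\rm const}+\sum_{w\in\mathcal Z_n}\phi_w,\qquad \phi_w(\theta):=\log|1-we^{2\pi i\theta}|.
\]
Here $\mathcal Z_n$ is a multiset of at most $2\mu n$ points, each with $1-|w|\ge\delta/(4m)$.

Let $\rho:=1-1/(2q)$, and let $\mathcal D$ multiply the $l$-th Fourier coefficient by $|l|\rho^{|l|}$. Its kernel is $2\,{\rm Re}\big(z/(1-z)^2\big)$ with $z=\rho e^{2\pi i\theta}$, which has $L^1$-norm at most $2\rho/(1-\rho^2)\le2q$. Summing a geometric series gives
\[
1-2\mathcal D\phi_w(\theta)=\frac{1-\rho^2|w|^2}{|1-\rho we^{2\pi i\theta}|^2}=:P_w(\theta)\ \ge0 .
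\]
Apply $\mathcal D$ to \eqref{eq:avg}. This yields
\[
\sum_{w\in\mathcal Z_q}\mathcal A_{\beta'}P_w+\gamma_s\sum_{w\in\mathcal Z_{q'}}\mathcal A_\beta P_w\ \le\ 4\mu q+8Kq .
\]
The second sum is nonnegative and can be dropped.

Fix $\theta$, let $I$ be the interval of length $|\beta'|\le1/q$ centred at $\theta$, and put $d_w:=q\,|1-we^{2\pi i\theta}|$. On $I$, the numerator of $P_w$ is at least $1/(2q)$ and its denominator is at most $(4+d_w)^2/q^2$. We conclude that
\begin{equation}\label{eq:zeros}
\sum_{w\in\mathcal Z_q}(4+d_w)^{-2}\ \le\ 16(\mu+K).
\end{equation}

{\sl Removing the average.} If $d_w\ge2\pi$, then $|\phi_w''|\le16\pi^2q^2/d_w^2$ on $I$. So $\phi_w(\theta)$ differs from the mean of $\phi_w$ over $I$ by at most $7/d_w^2$. If $d_w<2\pi$, the difference is at most $\log\big(2/(1-|w|)\big)\le\log(8m/\delta)$. In both cases it is at most $106\log(8m/\delta)\,(4+d_w)^{-2}$. Sum over $w$, and use \eqref{eq:zeros} and \eqref{eq:avg}. This gives
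\[
\|v_{q_s}\|_\infty\le\gamma_s\|v_{q_{s-1}}\|_\infty+\Omega_0,\qquad
\Omega_0:=1700\,(\mu+K)\log(8m/\delta).
\]
We have $\|v_{q_0}\|_\infty=|\bar f|\le\Omega_0$, and $\gamma_s\gamma_{s+1}\le\frac12$ by \eqref{eq:cf}. So $\|v_{q_s}\|_\infty\le4\Omega_0$ for all $s$.
\end{proof}

{\bf Recycling Schur complements.}
We can now pass from the scale $q_s$ to the scale $q_{s+1}$ at polynomial cost.

\begin{proposition}\label{prop:det}
Assume \eqref{eq:accr}, and assume that $\omega$ and the coefficients of $B$ can be computed to any precision in polynomial time. Let $a:=\max(a_1,\dots,a_S)$. Then $\log|D_{q_S}(0)|$ can be computed with error $2^{-k}$ in time polynomial in $k$, $r$, $m$, $a$, $\log q_S$ and $\log(2/\delta)$.
\end{proposition}

\begin{proof}
Let $R_s:=\sum_{j=s}^S1/q_j$ and $I_s:=[-R_s,R_s]$. By \eqref{eq:cf}, $R_s\le4/q_s$ and $S=O(1+\log q_S)$.

For each $s\le S$ we store an integer $e_s$ and a polynomial approximation on $I_s$ of
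\[
F_s:=2^{-e_s}D_{q_s}\cdot(1,E_{q_s}).
\]
We arrange that $2^{e_s}$ is within a factor $4$ of $|D_{q_s}|$ at one point. By Proposition \ref{prop:osc}, the modulus of the first component of $F_s$ then lies between $e^{-\Omega}/4$ and $4e^\Omega$ on all of $\R$. Every entry of $F_s$ is bounded by $12e^\Omega/\delta$.

From the stored data we recover $D_{q_s}$, in floating-point form, and $E_{q_s}$, as a quotient. Let $\eps_s$ bound the relative error of the former and the norm error of the latter, uniformly on the respective intervals and for all levels up to $s$. Let $P$ be a precision parameter, and put $M:=P+300\mu$.

{\sl Step 1: Evaluation.} At level $0$, the values $D_1=1$ and $E_1$ are given explicitly. To evaluate level $s+1$ at $x\in I_{s+1}$, apply \eqref{eq:glue} to $q_{s+1}=a_{s+1}q_s+q_{s-1}$. This needs the level $s$ at the points $x+j\beta_s$ for $0\le j<a_{s+1}$. If $s\ge1$, it also needs the level $s-1$ at $x+a_{s+1}\beta_s$. Since $a_{s+1}|\beta_s|<1/q_s$, all these points lie in $I_s\subset I_{s-1}$.

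The matrix $W$ in \eqref{eq:glue} has order at most $r(a+2)$ and norm at most $6/\delta$. It is known with an error of at most $2\eps_s$, and $\|(W^\circ)^{-1}\|\le1/\delta$. So one elimination gives $E_{q_{s+1}}(x)$ with error at most $Cra\delta^{-4}\eps_s$, and $D_{q_{s+1}}(x)$ with at most this relative error, as long as that quantity is small.

{\sl Step 2: Interpolation.} Carry out Step 1 at the $M$ Chebyshev nodes of $I_{s+1}$. Determine $e_{s+1}$ from the first node, and interpolate $F_{s+1}$.

An entry of $F_{s+1}$ is a trigonometric polynomial of degree at most $\mu q_{s+1}$, and $|I_{s+1}|\le8/q_{s+1}$. By Bernstein's inequality, the interpolation remainder of its real or imaginary part is at most
\[
\frac{12e^\Omega}{\delta}\cdot\frac{(16\pi\mu)^M}{M!}\ \le\ \frac{12e^\Omega}{\delta}\,2^{-M}.
\]
Errors at the nodes are amplified by the Lebesgue constant, which is at most $M$.

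{\sl Errors and cost.} We compute the nodes, the $\beta_s$ and all intermediate results with polynomially many extra digits, so that rounding contributes at most $2^{-P}$. Combining Steps 1 and 2, and dividing by the first component of $F_{s+1}$, we get
\[
\eps_0\le2^{-P}\Gamma,\qquad \eps_{s+1}\le\Gamma\,(\eps_s+2^{-P}),\qquad
\Gamma:=Cr^2aM\,e^{2\Omega}\delta^{-6},
\]
provided $\Gamma\eps_s$ is below a small absolute constant.

Choose $P\ge k+C+(S+2)\log_2(2\Gamma)$. Since $\Gamma$ depends on $P$ only through the factor $M$, a polynomially bounded $P$ will do. Then the proviso holds at every level, and $\eps_S\le2^{-k-1}$. The exponents $e_s$ have polynomial length, because $|u_n|\le nK$. In total we perform $SM$ eliminations and $S+1$ interpolations, all of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $r=2d$, and let $\omega$ be the fractional part of $r\alpha$. By \eqref{eq:logDC},
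\[
a_{s+1}\ \le\ \frac1{q_s|\beta_s|}\ \le\ \frac rc\,\log^\kappa(2rq_s).
\]
Let $s$ be the first index with $q_s\ge2^{k+6}m$, and put $S:=s+2$. Then $\log q_S$ and $a_1,\dots,a_S$ are polynomially bounded. They are computable from polynomially many digits of $\alpha$.

{\sl One window suffices.} The points $j\omega$ with $0\le j<q_s$ are $2/q_s$-dense in $\T^1$. The windows of $q_s$ block columns at these phases are all contained in the window of $q_S-1$ block columns at phase $0$. So \eqref{eq:window} gives
\[
\nu(A)\ \le\ \nu_{q_S-1}(0)\ \le\ \nu(A)+\frac{2\pi+4\pi m}{q_s}\ \le\ \nu(A)+2^{-k-1}.
\]
The operator $A_\theta^*A_\theta$ is block tridiagonal, with block size $r$, frequency $\omega$ and degree at most $2m$. Let $H$ be its section with block indices $1,\dots,q_S-1$ at $\theta=0$. Its eigenvalues $\lambda_1\le\dots\le\lambda_n$ lie in $[0,1]$, where $n=r(q_S-1)$, and $\lambda_1=\nu_{q_S-1}(0)^2$.

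For non-real $z$, one of the two operators $\pm i(A_\theta^*A_\theta-z)/(1+|z|)$ satisfies \eqref{eq:accr} with $\delta=|{\rm Im}\,z|/(1+|z|)$. So Proposition \ref{prop:det} computes $\log|\det(H-z)|$ in polynomial time, as long as $\log(2/\delta)$ is polynomially bounded.

{\sl From determinants to $\lambda_1$.} Take $\sigma$ from \eqref{eq:sigma}, with $J\ge2k+10$ and $9^J\ge16n$. For $t\in[0,1]$ put
\[
\mathcal N(t):=\sum_{j=1}^n\log_2\big(1+\sigma(t-\lambda_j)\big).
\]
By \eqref{eq:step}, we have $\mathcal N(t)\le\frac18$ if $\lambda_1\ge t+2^{-J}$, and $\mathcal N(t)\ge\frac12$ if $\lambda_1\le t-2^{-J}$.

The function $1+\sigma$ is a quotient of two rational polynomials of polynomial size, both at least $1$ on $\R$. Cauchy's bound shows that their roots $y$ satisfy $|y|\le2^{\poly}$. The mean value theorem then gives $|{\rm Im}\,y|\ge2^{-\poly}$. These roots can be computed to any precision in polynomial time \cite{Pan}.

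Factorizing both polynomials expresses $\mathcal N(t)$ as $n\log_2\frac32$ plus polynomially many terms $\pm\log_2|\det(H-t+y)|$. Each term is Lipschitz in $y$ near the root, with constant $2^{\poly}$. Thus $\mathcal N(t)$ is computable with error $\frac1{10}$ in polynomial time. Bisection in $t$ now gives $\lambda_1$ with error at most $2^{2-J}$. Taking the square root gives $\nu(A)$ with error at most $2^{-k}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Two frequencies: pseudospectra and self-adjoint operators}

In this subsection a self-adjoint operator is specified as $B+B^*$, with $B$ as in \eqref{eq:A}.

\begin{corollary}
Let $p\ge2$, and let $\alpha$ be Diophantine and polynomial-time computable.
\begin{enumerate}
\item[(a)] Given a tridiagonal $A$ as in \eqref{eq:A} and a rational $\eps>0$, it is PSPACE-complete to distinguish $0\in\spec_\eps A$ from $0\notin\spec_{2\eps}A$. In particular, unless ${\rm NP}=\PSPACE$, neither alternative always has a certificate of polynomial length that can be checked in polynomial time.
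\item[(b)] For such $A$ and $\eps$, computing $k$ digits of ${\rm dist}(0,\spec_\eps A)$ is PSPACE-hard.
\item[(c)] For self-adjoint operators with five diagonals, computing $k$ digits of the norm, or of the top of the spectrum, is PSPACE-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:two} with $k=1$, and halve the number $\eps$ that it returns. Then $0\in\spec_\eps A$ if $\Phi$ is false, and $0\notin\spec_{2\eps}A$ if $\Phi$ is true. This gives the hardness in (a). For membership in PSPACE, approximate $\nu(A)$ and $\nu(A^*)$, after rounding the coefficients of $A^*$. The statement on certificates follows because PSPACE is closed under complements.

The function $\lambda\mapsto1/\|(A-\lambda I)^{-1}\|$ is $1$-Lipschitz. So ${\rm dist}(0,\spec_\eps A)\ge\eps$ if $\Phi$ is true, which proves (b).

For (c), note that $I-A^*A$ is positive semidefinite, has five diagonals, and has norm $1-\nu(A)^2$. Take for $B$ a sufficiently accurate rounding of $(I-A^*A)/2$, and rescale.
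\end{proof}

\subsection{One frequency: band-dominated operators}

The cost in Theorem \ref{thm:one} is polynomial in the bandwidth. So we can afford the approximation by band operators that is used in \cite[\S2.1]{LS}.

\begin{corollary}
Let $\alpha\in\R$ satisfy \eqref{eq:logDC}. Let $A$ be given by \eqref{eq:A} with the sums extended over all $j,l\in\Z$, where
\[
|\hat a_{j,l}|\le C\exp\big(-(|j|+|l|)^\vartheta\big)\qquad\text{for some }\vartheta>0.
\]
Suppose that $n$ digits of $\hat a_{j,l}$ are computable in time polynomial in $n+|j|+|l|$. Then, for $\lambda\in\Q+i\Q$, the number $1/\|(A-\lambda I)^{-1}\|$ can be computed with error $2^{-k}$ in time polynomial in $k$ and the length of $\lambda$.
\end{corollary}

\begin{proof}
Truncating to $|j|,|l|\le C'k^{1/\vartheta}$ changes $A$ by at most $2^{-k-2}$ in norm. Round the remaining coefficients, rescale, and apply Theorem \ref{thm:one} to the approximations of $A-\lambda I$ and of its adjoint.
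\end{proof}

Consequently, for every $\eps>0$, a set between $\spec_\eps A$ and $\spec_{\eps+2^{-k}}A$ has a membership test for rational points that runs in polynomial time. If $A$ is self-adjoint, the corollary computes the distance to the spectrum. This applies, for instance, to the almost Mathieu operator with rational coupling and golden mean frequency.

\end{document}
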